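# Test-Time Adaptation Is Exactly as Hard as Recovery from a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time adaptation (TTA) must keep a model accurate on a drifting stream that carries no labels. Zhou et al. (2026) measure failure by the fraction of steps at which the excess risk exceeds $\epsilon$, and bound this fraction through the time needed to recover from a shift. This leaves open the best achievable fraction, and whether recovery is necessary at all. Under gradual drift, an algorithm might carry its knowledge of the source along the stream and never need to recover.

We determine the optimal long-run fraction exactly, for compact families of domains whose batch distributions are mutually absolutely continuous and have identifiable mixtures. We need no convexity, proxy alignment or large-batch limit, and the input distribution need not determine the labels. The optimum is the largest Bayes filtering risk of a stationary stream, and it equals the optimal cost of recovery from a cold start. Periodic resetting is therefore asymptotically minimax optimal, even against algorithms that know the source and receive $o(T)$ labels. The characterization also holds locally. Tight unsupervised proxy losses always exist, and one algorithm that minimizes them is optimal simultaneously for all unlabeled statistics of the stream.

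## 1 Introduction

A deployed model meets distributions on which it was not trained, and TTA updates it from unlabeled test data (Wang et al., 2021). On long streams these updates are fragile. Press et al. (2023) found that most continual TTA methods eventually fall below the unadapted model, and that resetting at fixed intervals matches or beats all the methods they tested. It is natural to ask whether this reflects weak algorithms or a limit of the problem.

Zhou et al. (2026) give a language for this question. They call a problem $(\epsilon,\rho)$-learnable if the excess risk can be kept below $\epsilon$ on all but a fraction $\rho$ of the steps. Their streams have bounded single-step drift and bounded path variation. Their transfer theorem states that fast recovery after each shift implies learnability, and they bound the recovery time by assuming a proxy loss that is aligned with the task.

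Three questions remain. What is the smallest achievable $\rho$? Does learnability require recovery? Is anything lost by adapting through a proxy loss? The obstacle in each case is the single-step bound. Two domains can have the same inputs and opposite labels, and an algorithm may still tell them apart by watching how the stream arrived from the source. Gradual domain adaptation relies on this effect (Kumar et al., 2020), and a reset destroys it.

We answer all three questions in the long-run limit. Our contributions are as follows.

1. **A local lower bound.** Near every stationary law of streams, no algorithm beats the Bayes filtering risk of that law. This holds even if the algorithm starts at a known source and receives a small linear amount of arbitrary advice (Theorem 3.1).
2. **A matching algorithm.** Unsupervised proxy losses certify the optimal risk with no gap (Theorem 3.4). One algorithm built on them attains the local minimax risk for all unlabeled statistics at once (Theorem 3.5).
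3. **The exact learnability threshold.** The minimax violation rate equals the cost of cold-start recovery, and periodic resetting approaches it (Theorem 4.2 and Corollary 4.3). This yields a converse to the transfer theorem (Corollary 4.6).

## 2 Problem Formulation

We specify the adaptation problem, the admissible streams, and the quantity that will turn out to be the optimal risk. All proofs are in the appendices.

### 2.1 The Adaptation Problem

A *domain* is a joint distribution of an input and a label in $\{1,\dots,K\}$. Let $\mathcal P$ be a known family of domains with the Wasserstein metric $W_1$, and let $P_{\rm src}\in\mathcal P$ be the source.

At step $t$, an algorithm $\mathcal A$ chooses a model $\theta_t\in\Theta$ from its random seed and the batches $D_1,\dots,D_{t-1}$. It then sees an unlabeled batch $D_t$, whose law $Q_{P_t}$ on a standard Borel space depends on the current domain $P_t$. Given the domains, different batches are independent. Samples inside a batch may be dependent.

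The algorithm pays an unobserved score $L(P_t,\theta_t)\in[0,1]$. Its risk on $\mathbf P=(P_1,\dots,P_T)$ is
$$\mathrm{Risk}(\mathcal A,\mathbf P)=\frac1T\sum_{t=1}^T\mathbb E\,L(P_t,\theta_t).$$

**Assumption 2.1 (Regularity).** The family $\mathcal P$ is compact, $L$ is measurable, and the functions $L(\cdot,\theta)$, $\theta\in\Theta$, are equicontinuous.

Let $\mathcal E(P,\theta)$ be the excess task risk over a competitor. Under the assumptions of Zhou et al., it is Lipschitz in $P$ uniformly in $\theta$. Any $[0,1]$-valued Lipschitz function of $\mathcal E$ is then an admissible score. A rescaling gives average dynamic regret, and a steep ramp approximates the violation indicator $\mathbf 1\{\mathcal E>\epsilon\}$.

**Assumption 2.2 (Batch Distributions).** Give $\mathcal Q=\{Q_P:P\in\mathcal P\}$ the total variation metric.

- **(a)** The map $P\mapsto Q_P$ is continuous, and the members of $\mathcal Q$ are mutually absolutely continuous.
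- **(b)** Distinct probability measures $\pi$ on $\mathcal Q$ have distinct mixtures $\int q\,\pi(dq)$.

Part (b) concerns unlabeled data only. Any number of domains with conflicting labels may share one batch distribution.

**Proposition 2.3 (Sufficient Conditions).** Suppose a batch consists of i.i.d. draws from the input marginal $P_X$. Suppose these marginals are mutually absolutely continuous and depend continuously on $P$ in total variation. Then Assumption 2.2 holds in each of the following cases.

1. The batch size is drawn independently from a fixed law with unbounded support.
2. There are $m$ distinct input marginals, and the batch size is a fixed $B\ge\max\{1,m-1\}$.
3. Each $P_X$ is a uniform mixture of $K$ Gaussians with one fixed nonsingular covariance and means in a fixed compact set, and the batch size is a fixed $B\ge K$.

### 2.2 Test Streams and Their Statistics

Fix $\Delta>0$. A *stream* is a sequence of domains with $W_1(P_t,P_{t+1})\le\Delta$ for all $t$, chosen before the data are drawn. Its path variation is $V_T=\sum_{t<T}W_1(P_t,P_{t+1})$. The domains reachable from $P_{\rm src}$ form a closed set, and we discard the others. Any two domains are then joined by a stream.

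Let $\Omega\subseteq\mathcal P^{\mathbb Z}$ be the compact set of two-sided streams and $\sigma$ the left shift. Probability measures on $\Omega$ carry the weak topology, and $\mu(f)$ denotes $\int f\,d\mu$. The *stationary laws*, those invariant under $\sigma$, form a compact convex set $\mathcal M$.

Extend a finite stream in both directions by repeating its endpoints. Its *empirical law* is
$$\hat\mu_{\mathbf P}=\frac1T\sum_{t=1}^T\delta_{\sigma^t\mathbf P}.$$
It records how often each finite pattern of domains occurs. For $w(\omega)=W_1(\omega_0,\omega_1)$ we have $\hat\mu_{\mathbf P}(w)=V_T/T$.

We never assume that the test stream is stationary. Stationary laws appear because the empirical law of every long stream is close to one (Lemma A.2).

### 2.3 Advice and the Target Risk

**Definition 2.4 (Advice).** An algorithm has *advice rate* $\gamma$ if, before step 1, it receives a message from a set of size at most $e^{\gamma T}$. The message may be any randomized measurable function of the stream, all batches and the seed. The rule producing it is part of the algorithm.

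An algorithm that adaptively queries at most $\gamma T/\log K$ labels is a special case: send it the list of answers.

**Definition 2.5 (Filtering Risk and Unlabeled Value).** A *window rule* $a$ is a randomized map from the last $k$ batches to $\Theta$, for some finite $k$. With batches drawn along $\omega\in\Omega$, put
$$\bar L_a(\omega)=\mathbb E\,L\big(\omega_0,a(D_{-k},\dots,D_{-1})\big).$$
For $\mu\in\mathcal M$, let $[\mu]$ be the set of stationary laws that give the batch process the same distribution as $\mu$ does. Define
$$r(\mu)=\inf_a\mu(\bar L_a),\qquad \Phi(\mu)=\max_{\mu'\in[\mu]}r(\mu').$$

Thus $r(\mu)$ is the Bayes risk of choosing a model from an arbitrarily long unlabeled past. The value $\Phi(\mu)$ is the worst such risk among all explanations of the same unlabeled statistics. Each $\bar L_a$ is continuous, so $r$ is concave and upper semicontinuous. The class $[\mu]$ is closed, so the maximum is attained.

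## 3 The Exact Local Risk of Test-Time Adaptation

This section shows that $\Phi(\mu)$ is the best risk that can be guaranteed on streams with the unlabeled statistics of $\mu$. Assumptions 2.1 and 2.2 are in force from now on.

### 3.1 Problem-Level Lower Bound

**Theorem 3.1 (Local Lower Bound with a Known Source and Advice).** Let $\mu\in\mathcal M$, let $U$ be a neighborhood of $\mu$, and let $\eta>0$. There are $\gamma>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every algorithm $\mathcal A$ with advice rate $\gamma$, some stream of length $T$ satisfies
$$P_1=P_{\rm src},\qquad \hat\mu_{\mathbf P}\in U,\qquad \mathrm{Risk}(\mathcal A,\mathbf P)\ge r(\mu)-\eta .$$
The algorithm may depend on $\mu$, $U$, $P_{\rm src}$ and $T$.

**Remark 3.2 (Why Sampling from $\mu$ Is Not Enough).** The stream must first travel from the source to the start of a sample from $\mu$. This journey can reveal which labeling is in force, and that information can stay useful forever, because Bayes filters need not forget their initial condition.

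Our stream travels instead to a decoy, which has the same batch distributions and a conditionally independent labeling. It crosses to the real sample at a random time that the algorithm cannot locate. The journey then reveals only a bounded amount of information about the batch distributions, and Assumption 2.2(b) makes such information worthless in the limit. No ergodicity, mixing or Markov property of $\mu$ is used.

### 3.2 Algorithm-Level Matching Bound

A *proxy loss* $\psi$ is a bounded measurable function of the last $k$ batches, for some $k$. Write $\bar\psi(\omega)=\mathbb E\,\psi(D_{-k},\dots,D_{-1})$, which is continuous in $\omega$.

**Definition 3.3 (Certified Pair).** A window rule $a$ and a proxy loss $\psi$ form a *certified pair* if $\mu(\bar L_a)\le\mu(\bar\psi)$ for every $\mu\in\mathcal M$.

For such a pair, an observable quantity bounds the unobservable long-run score on every stream.

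**Theorem 3.4 (Tight Proxies Exist).** There is a sequence of certified pairs $(a_e,\psi_e)_{e\ge1}$ such that
$$\Phi(\mu)=\inf_e\mu(\bar\psi_e)\qquad\text{for every }\mu\in\mathcal M .$$

Our algorithm $\mathcal A^\star$ works in stages, each divided into blocks of equal length. In each block of stage $i$ it does the following.

1. Draw $e\in\{1,\dots,i\}$ by exponential weights on the proxy losses accumulated in this stage.
2. Run $a_e$ using only the batches of the current block.
3. Record the block averages of $\psi_1,\dots,\psi_i$.

Appendix C gives the parameters. They depend on neither the source nor the horizon.

**Theorem 3.5 (One Algorithm Is Optimal Everywhere).** For every $\mu\in\mathcal M$ and $\eta>0$, there are an open set $U\supseteq[\mu]$ and a $T_0$ such that
$$\mathrm{Risk}(\mathcal A^\star,\mathbf P)\le\Phi(\mu)+\eta$$
for every stream of length $T\ge T_0$ with $\hat\mu_{\mathbf P}\in U$.

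**Remark 3.6 (Instance Optimality).** Apply Theorem 3.1 to the law in $[\mu]$ that attains $\Phi(\mu)$. It shows that no algorithm has asymptotic worst-case risk below $\Phi(\mu)$ on any neighborhood of $[\mu]$. Hence $\mathcal A^\star$ matches an algorithm that is told the unlabeled statistics in advance, knows the source, and receives $o(T)$ labels.

**Remark 3.7 (What Is Worth Remembering).** Apart from counters, $\mathcal A^\star$ carries only unlabeled proxy totals from one block to the next. These let it exploit recurring structure in the stream. In the sense of Remark 3.6, nothing is gained by also carrying an adapted model.

## 4 Exact Learnability

We now take the worst case over streams with bounded path variation. For $v>0$, let $\rho_T(v,\gamma)$ be the minimax risk of algorithms with advice rate $\gamma$, over streams of length $T$ with $P_1=P_{\rm src}$ and $V_T\le vT$. Define
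$$\mathcal M(v)=\{\mu\in\mathcal M:\mu(w)\le v\},\qquad \rho^\star(v)=\max_{\mu\in\mathcal M(v)}r(\mu).$$

**Definition 4.1 (Cold-Start Recovery Cost).** The *cold-start recovery cost* is
$$\mathrm{Rec}_n(v)=\inf_{\mathcal A}\ \sup\ \mathbb E\,\mathrm{Risk}(\mathcal A,\mathbf P).$$
Here $\mathcal A$ has no advice. The supremum is over random streams of length $n$ with an arbitrary first domain and $\mathbb E V_n\le vn$.

A *periodic reset algorithm* runs a fresh copy of one $n$-step algorithm on each block of $n$ steps.

### 4.1 From Cold-Start Recovery to the Optimal Violation Rate

**Theorem 4.2 (Learnability Equals Cold-Start Recovery).** For every $v>0$,
$$\lim_{\gamma\downarrow0}\liminf_{T\to\infty}\rho_T(v,\gamma)\;=\;\lim_{T\to\infty}\rho_T(v,0)\;=\;\inf_n\mathrm{Rec}_n(v)\;=\;\rho^\star(v).$$
For every $\eta>0$, a periodic reset algorithm with some period $n$ has risk at most $\rho^\star(v)+\eta+n/T$ on every stream with $V_T\le vT$. This algorithm depends on neither $T$ nor the first domain.

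Call $\mathcal P$ *$(\epsilon,\rho)$-learnable at drift $v$* if, for all large $T$, some algorithm without advice satisfies
$$\frac1T\sum_{t=1}^T\mathbb P\big(\mathcal E(P_t,\theta_t)>\epsilon\big)\le\rho$$
on all streams from $P_{\rm src}$ with $V_T\le vT$. This is the criterion of Zhou et al., required uniformly over streams.

In the two corollaries below, $\mathcal E$ is measurable and the functions $\mathcal E(\cdot,\theta)$ are equicontinuous. Let $\rho^\star_\epsilon(v)$ be $\sup_{\mu\in\mathcal M(v)}r(\mu)$ computed with the score $\mathbf 1\{\mathcal E>\epsilon\}$. It is monotone in $\epsilon$, so it is continuous at all but countably many $\epsilon$.

**Corollary 4.3 (The Learnability Threshold).** Let $\epsilon$ be such a continuity point.

- If $\rho>\rho^\star_\epsilon(v)$, then $\mathcal P$ is $(\epsilon,\rho)$-learnable at drift $v$ by a periodic reset algorithm.
- If $\rho<\rho^\star_\epsilon(v)$, then it is not learnable. For some $c>0$, it remains unlearnable with $cT$ adaptively chosen labels.

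**Remark 4.4 (Role of Assumption 2.2).** Absolute continuity cannot be dropped. Let $u_j$, $j\in\mathbb Z_8$, be the unit vector at angle $\pi j/4$. In domain $j$, the label $y=\pm1$ is uniform and the input is $yu_j$. Allow moves only between adjacent indices, and take the error rate as the score.

One input reveals $j$ modulo 4. An algorithm that starts at the source can thus track $j$ forever, and the linear classifier along the previous $u_j$ makes no errors. Yet domains $j$ and $j+4$ have equal inputs and opposite labels, so $\rho^\star(v)\ge1/2$.

Part (b), in contrast, can be obtained at an arbitrarily small price in the setting of Proposition 2.3. Add a Poisson($\lambda$) number of inputs to each batch, for any $\lambda>0$. Theorem 4.2 then applies, and any algorithm may ignore the extra inputs. So resetting with these inputs comes arbitrarily close to any long-run guarantee obtainable without them from the source and $o(T)$ labels.

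**Proposition 4.5 (Computability).** Suppose $\mathcal P$, $\Theta$ and the batch space are finite, and all problem data are rational. Then $\rho^\star(v)$ can be computed to any given accuracy by solving finitely many linear programs.

### 4.2 From Learnability Back to Recovery Complexity

Say that $\mathcal P$ has *finite cold $(\epsilon,\delta)$-recovery complexity* if there are an algorithm without advice and a time $\tau$ such that
$$\sup_{t\ge\tau}\mathbb P\big(\mathcal E(P,\theta_t)>\epsilon\big)\le\delta$$
on the constant stream at every $P\in\mathcal P$. This is the recovery complexity of Zhou et al., with no information about the domain before the shift.

**Corollary 4.6 (Transfer in Both Directions).** Let $\epsilon'>\epsilon$ and $\delta'>\delta$.

1. Finite cold $(\epsilon,\delta)$-recovery complexity implies $(\epsilon',\delta')$-learnability at some drift $v>0$.
2. Learnability at $(\epsilon,\delta)$ at some drift $v>0$, even with the help of $o(T)$ labels, implies finite cold $(\epsilon',\delta')$-recovery complexity.

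**Remark 4.7 (Comparison with the Known Transfer).** The transfer theorem of Zhou et al. is quantitative, but it takes as a hypothesis that the algorithm recovers while running on the drifting stream. Part 1 assumes recovery only on constant streams. Part 2 has no counterpart in their work.

## 5 Related Work

### 5.1 Test-Time and Gradual Adaptation

Resetting was proposed on empirical grounds by Press et al. (2023) and refined by Lim et al. (2026). Hoang et al. (2024) prove that a particular update collapses on Gaussian mixtures, and Gui et al. (2024) analyze TTA with label queries. Kumar et al. (2020) and Wang et al. (2022) bound the error of self-training along a gradual path, with bounds that deteriorate as the path gets longer. Jhawar and Wang (2026) characterize when unlabeled evidence identifies the best member of a fixed menu of TTA procedures. None of these works determines the optimal long-run risk over all algorithms.

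### 5.2 Online Learning and Filtering

Besbes et al. (2015) show that restarting is rate-optimal for convex stochastic optimization under a variation budget. Theorem 4.2 is an exact statement for a general unobserved score.

The worst case over explanations of the same observations is the benchmark of Rustichini (1999) in partial monitoring, and of Gemelos et al. (2006) in denoising. Lugosi et al. (2008) attain the former with blockwise exponential weights. Weissman et al. (2007) compete with window filters when the channel is invertible. Theorems 3.4 and 3.5 adapt these ideas to constrained streams.

The main new step is Theorem 3.1. It shows that this benchmark cannot be beaten when the hidden sequence moves gradually from a known start. Its proof uses two known devices. Lemma B.1 is a form of the standard mixture bound for a signal at an unknown location (see Arias-Castro et al., 2005). Lemma B.2 passes from merging of observation forecasts to merging of state forecasts, as in the observability theory of van Handel (2009). That theory does not give the lower bound alone, since the labels here are not observable. Rebeschini and van Handel (2015) describe how filters can then fail to forget.

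## 6 Conclusion

The long-run minimax risk of TTA is a worst-case stationary filtering risk, and it coincides with the cost of recovery from a cold start. Knowledge of the source and sublinear supervision do not lower it. Periodic resetting approaches the global optimum, and selection among certified proxies attains the local optimum everywhere.

**Limitations and open questions.** The results are asymptotic. We give no rates for $T_0$, $\gamma$ or the reset period, and source knowledge may help for a very long time. The algorithms know $\mathcal P$ and are not claimed to be efficient. The lower bounds extend to any class of mixing streams that contains the independent ones, but the matching upper bounds use independence between batches. We do not know whether Assumption 2.2(b) can be removed without enlarging the batches.

## Appendix A. Preliminaries and Proof of Proposition 2.3

We use two published results.

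*Minimax theorem* (Fan, 1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $F:X\times Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_x\inf_yF=\inf_y\max_xF$.

*Exponential weights* (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). Take $i$ experts, losses in $[-b,b]$ and learning rate $\lambda$. After any number $J$ of rounds, the cumulative weighted average loss exceeds the cumulative loss of each expert by at most $\lambda^{-1}\log i+\lambda Jb^2/2$.

Window rules form a convex set, since two rules can be mixed on the longer of their windows. The function $\bar L_a$ is affine in $a$. Running a rule with window $k$ on a stream of length $T$, with arbitrary play in the first $k$ steps, gives a risk within $k/T$ of $\hat\mu_{\mathbf P}(\bar L_a)$.

**Lemma A.1 (Bridges).** There are $H\ge1$ and a Borel map $\beta:\mathcal P^2\to\mathcal P^H$ with finite range such that $(P,\beta(P,P'),P')$ is always a stream.

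*Proof.* Fix an ordered finite $\Delta$-net of $\mathcal P$. Join each ordered pair of net points by a stream, and pad these streams to a common length $H$ by waiting. Let $\beta(P,P')$ be the stream from the first net point within $\Delta$ of $P$ to the first net point within $\Delta$ of $P'$. ∎

**Lemma A.2 (Stationary Limits).** Let $\nu_i$ be the expected empirical law of a random stream of length $T_i\to\infty$. Then a subsequence of $(\nu_i)$ converges to a member of $\mathcal M$.

*Proof.* The probability measures on $\Omega$ form a compact metrizable set. For continuous $f$, telescoping gives $|\nu_i(f\circ\sigma)-\nu_i(f)|\le2\|f\|_\infty/T_i$. Every limit is therefore stationary. ∎

**Lemma A.3 (Product Mixtures).** For a probability measure $\pi$ on $\mathcal Q^d$, let $\mathrm{mix}(\pi)=\int q_1\otimes\dots\otimes q_d\,\pi(dq)$. This map is injective, and its inverse is uniformly continuous from total variation to the weak topology.

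*Proof.* Suppose a finite signed measure on $\mathcal Q$ annihilates every function $q\mapsto q(E)$. It has total mass zero, so it is a multiple of a difference of two probability measures. By Assumption 2.2(b), it vanishes. By Hahn–Banach, the functions $q\mapsto q(E)$ span a dense subspace of $C(\mathcal Q)$.

By Stone–Weierstrass, the products $\prod_iq_i(E_i)$ then span a dense subspace of $C(\mathcal Q^d)$. This gives injectivity.

The functions $q\mapsto(q_1\otimes\dots\otimes q_d)(E)$ are Lipschitz uniformly in $E$. So $\mathrm{mix}$ is continuous from the weak topology to total variation. A continuous injection between metric spaces with compact domain has a uniformly continuous inverse. ∎

*Proof of Proposition 2.3.* Continuity and mutual absolute continuity pass to products and to mixtures over the batch size. This proves part (a) of the assumption.

For part (b), the map $P_X\mapsto Q_P$ is a continuous bijection between compact sets, so we may view $\pi$ as a law on input marginals. The mixture determines $\int\prod_{i\le n}P_X(E_i)\,d\pi$ whenever a batch of size at least $n$ has positive probability.

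In case 1, all $n$ are available. These products span an algebra that contains the constants and separates points. Stone–Weierstrass shows that $\pi$ is determined.

In case 2, let the marginals be $p_1,\dots,p_m$, and choose sets with $p_i(E_{ij})\ne p_j(E_{ij})$. The polynomial $\prod_{j\ne i}(P_X(E_{ij})-p_j(E_{ij}))$ has degree $m-1$ and is nonzero only at $p_i$. Its integral determines $\pi(\{p_i\})$.

In case 3, let $G$ be the empirical measure of the means $x_1,\dots,x_K$. Gaussian deconvolution recovers $\mathbb E_\pi G^{\otimes B}$ from the mixture. By Newton's identities, $\prod_if(x_i)$ is a polynomial of degree at most $K$ in $G(f),\dots,G(f^K)$. Its expectation is therefore determined for every bounded continuous $f$. Taking $f=e^{-g}$ gives the Laplace functional of the point process of means, which determines its law. ∎

## Appendix B. Proof of Theorem 3.1

**Key lemmas.** The first lemma hides a change of labeling. The second removes the information that remains after this change.

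Fix $m\ge1$ and put $h=m(H+1)$ and $s_j=(j-1)(H+1)+1$. Let $\mathbf P'$ and $\mathbf P$ be streams of length $n>h$. For $1\le j\le m$, their *$j$-th splice* is the stream that

- follows $\mathbf P'$ through time $s_j$,
- follows $\beta(P'_{s_j},P_{s_{j+1}})$ for the next $H$ steps, and
- follows $\mathbf P$ from time $s_{j+1}$ on.

Every splice starts at $P'_1$ and agrees with $\mathbf P$ after time $h$.

**Lemma B.1 (Hidden Splice).** There are numbers $\xi_m\to0$, independent of $n$ and of the streams, with the following property. Suppose $Q_{P'_t}=Q_{P_t}$ for all $t$, and let $j$ be uniform on $\{1,\dots,m\}$. Then the law of the batches along the $j$-th splice, averaged over $j$, is within $\xi_m$ of $\bigotimes_tQ_{P_t}$ in total variation.

*Proof.* Let $q$ and $q'$ be $H$-fold products of members of $\mathcal Q$. The quantity $\mathbb E_q(dq'/dq-c)_+$ is the mass of the positive part of $q'-cq$. It is continuous in $(q,q')$, and by absolute continuity it decreases to 0 as $c\to\infty$. By Dini's theorem, its supremum $u(c)$ over $(q,q')$ tends to 0.

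The averaged law has density $\frac1m\sum_j\Lambda_j$ with respect to $\bigotimes_tQ_{P_t}$, where $\Lambda_j$ is the likelihood ratio of the $j$-th bridge. The bridges occupy disjoint times. Under the product law, the $\Lambda_j$ are therefore independent with mean 1.

Write $\Lambda_j=\min(\Lambda_j,c)+(\Lambda_j-c)_+$. The first term has variance at most $c$, and the second has mean at most $u(c)$. Hence
$$\tfrac12\,\mathbb E\Big|\frac1m\sum_j\Lambda_j-1\Big|\le\tfrac12\sqrt{c/m}+u(c).$$
Take $c=\sqrt m$. ∎

**Lemma B.2 (A Finite Hint Is Eventually Useless).** Let $\mathbf P\sim\mu\in\mathcal M$. Let $\mathbf Q=(Q_t)_{t\in\mathbb Z}$ with $Q_t=Q_{P_t}$, and let $\mathbf D$ be the batches. Suppose $S$ takes finitely many values and is conditionally independent of $(\mathbf P,\mathbf D)$ given $\mathbf Q$. Let $e_t$ be the infimum of $\mathbb E\,L(P_t,\hat\theta)$ over randomized functions $\hat\theta$ of $(S,D_{1:t-1})$. Then
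$$\liminf_{t\to\infty}e_t\ge r(\mu).$$

*Proof.* Fix $\eta>0$. By Arzelà–Ascoli, the functions $L(\cdot,\theta)$ have a finite $\eta$-net in the uniform norm. Rounding models to this net changes $e_t$ by at most $\eta$ and cannot decrease $r(\mu)$. So we may assume that $\Theta$ is finite.

*Step 1: replace the score by a local function of $\mathbf Q$.* Let $g_\theta(\mathbf Q)=\mathbb E[L(P_0,\theta)\mid\mathbf Q]$. Given $\mathbf Q$, the objects $\mathbf P$, $\mathbf D$ and $S$ are mutually independent. With stationarity, this gives
$$\mathbb E[L(P_t,\theta)\mid\mathbf Q,S,\mathbf D]=g_\theta(\sigma^t\mathbf Q).$$
Continuous functions of finitely many coordinates are dense in $L^1$ of the law of $\mathbf Q$. Choose $k\ge1$ and continuous $f_\theta:\mathcal Q^{2k+1}\to[0,1]$ with $\sum_\theta\mathbb E|g_\theta(\mathbf Q)-f_\theta(Q_{-k:k})|\le\eta$. For every $t$ and every randomized function $\hat\theta$ of $(S,\mathbf D)$,
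$$\big|\mathbb E\,L(P_t,\hat\theta)-\mathbb E f_{\hat\theta}(Q_{t-k:t+k})\big|\le\eta. \tag{1}$$

*Step 2: express both Bayes risks through one continuous functional.* Let $p_q$ be a jointly measurable density of $q\in\mathcal Q$ with respect to $\nu=Q_{P_{\rm src}}$. For a law $\pi$ on $\mathcal Q^{2k+1}$, define
$$\Psi(\pi)=\int\min_\theta\Big[\int f_\theta(q)\prod_{i=-k}^{-1}p_{q_i}(y_i)\,\pi(dq)\Big]\,\nu^{\otimes k}(dy).$$
Equivalently, $\Psi(\pi)=\inf_a\pi(F_a)$. Here $a$ ranges over measurable maps from $k$ batches to $\Theta$, and $F_a(q)$ is the mean of $f_{a(y)}(q)$ for $y\sim q_{-k}\otimes\dots\otimes q_{-1}$. The functions $F_a$ are uniformly bounded and equicontinuous. So $\Psi$ is weakly continuous, and hence uniformly continuous.

For $t>k+1$, let $\pi_t$ be the conditional law of $Q_{t-k:t+k}$ given $D_{1:t-k-1}$. Let $\pi_t^S$ be its conditional law given $D_{1:t-k-1}$ and $S$. Given $\mathbf Q$, $S$ and these earlier batches, the batches $D_{t-k:t+k}$ are independent with laws $Q_{t-k:t+k}$.

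Minimizing pointwise, the least value of $\mathbb E f_{\hat\theta}(Q_{t-k:t+k})$ over randomized functions of $(S,D_{1:t-1})$ is therefore $\mathbb E\Psi(\pi^S_t)$. Over functions of $D_{1:t-1}$ alone it is $\mathbb E\Psi(\pi_t)$. The latter functions are window rules, so (1) and stationarity give
$$e_t\ge\mathbb E\Psi(\pi_t^S)-\eta,\qquad \mathbb E\Psi(\pi_t)\ge r(\mu)-\eta. \tag{2}$$

*Step 3: the two conditional laws merge.* The measures $\mathrm{mix}(\pi_t^S)$ and $\mathrm{mix}(\pi_t)$ are the corresponding conditional laws of $D_{t-k:t+k}$. By the chain rule for mutual information,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{mix}(\pi_t^S)\,\big\|\,\mathrm{mix}(\pi_t)\big)=I(S;D_{1:t+k})-I(S;D_{1:t-k-1}).$$
The sequence $I(S;D_{1:t})$ is nondecreasing and bounded by the entropy of $S$, so the right side tends to 0.

Pinsker's inequality, Lemma A.3 and uniform continuity of $\Psi$ now give $\Psi(\pi_t^S)-\Psi(\pi_t)\to0$ in probability. Since $\Psi$ is bounded, (2) yields $\liminf_te_t\ge r(\mu)-2\eta$. Let $\eta\to0$. ∎

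**Proof of Theorem 3.1.** It suffices to prove the bound with $4\eta$ in place of $\eta$.

*Constructing one episode.* Draw $\mathbf P\sim\mu$, with batch laws $\mathbf Q$. Let $\mathbf P'$ be a conditionally independent copy of $\mathbf P$ given $\mathbf Q$. Almost surely, both are streams and have the same batch laws at all times.

Put $S=\beta(P_{\rm src},P'_1)$. This variable satisfies the hypotheses of Lemma B.2. Fix $m$ with $\xi_m\le\eta$, and draw $j$ uniformly and independently. An *episode* is the stream
$$P_{\rm src},\quad S,\quad\text{the $j$-th splice of }P'_{1:n}\text{ and }P_{1:n},\quad\beta(P_n,P_{\rm src}),\quad P_{\rm src}.$$
Its length is $N=n+2H+2$.

Consider an algorithm without advice at position $t>h$ of the splice, where the domain is $P_t$. Condition on $(\mathbf P,\mathbf P')$ and replace the batches of the splice by batches drawn along $\mathbf P$. By Lemma B.1, this changes the expected score by at most $\xi_m$.

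The batches before the splice can be simulated from $S$. After the replacement, the model is thus a randomized function of $(S,D_{1:t-1})$. The true expected score is therefore at least $e_t-\xi_m$.

Neither $e_t$ nor $h$ depends on $n$. By Lemma B.2, for all large $n$ and every algorithm without advice,
$$\mathbb E\,\mathrm{Risk}(\mathcal A,\text{episode})\ \ge\ \frac1N\sum_{t=h+1}^n(e_t-\xi_m)\ \ge\ r(\mu)-2\eta. \tag{3}$$

*Controlling the empirical law.* Form a stream of length $T\ge N$ from $J=\lfloor T/N\rfloor$ independent episodes, followed by waiting at the source. Write $\hat\mu$ for its empirical law.

The set $U$ contains a set of the form $\{\nu:|\nu(f_i)-\mu(f_i)|<\kappa\text{ for all }i\le p\}$. Here the $f_i$ are continuous, take values in $[0,1]$, and depend only on coordinates $-k,\dots,k$ for some $k$.

Let $b=h+2H+2+2k$. At all but $b$ fixed positions of an episode, this whole window lies in the part that follows $\mathbf P$. At those positions $f_i$ has mean $\mu(f_i)$. By the law of large numbers over episodes, $|\hat\mu(f_i)-\mu(f_i)|\le b/N+o(1)$ in probability as $T\to\infty$.

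Fix $n$ so large that (3) holds and $b/N<\kappa/2$. Then $\mathbb P(\hat\mu\notin U)\to0$.

*Removing the advice.* Let $M$ be the message, $Z$ the seed, and $G_l$ the $l$-th episode together with its batches. The variables $Z,G_1,\dots,G_J$ are independent. Hence
$$I_l:=I(G_l;M,Z,G_{1:l-1})=I(G_l;M\mid Z,G_{1:l-1}),\qquad\sum_{l=1}^JI_l\le\gamma T.$$
If $(M,Z,G_{1:l-1})$ were independent of $G_l$, the play in episode $l$ would be that of a randomized algorithm without advice, and (3) would apply. By Pinsker's inequality, the true expected average score in that episode is at least $r(\mu)-2\eta-\sqrt{I_l/2}$.

Take $\gamma=\eta^2/N$. Since $J\ge T/(2N)$, Jensen's inequality gives
$$\frac1J\sum_l\sqrt{I_l/2}\le\sqrt{\frac{\gamma T}{2J}}\le\eta .$$
The expected risk on the whole stream is thus at least $r(\mu)-3\eta-N/T$.

Risks lie in $[0,1]$, and $\mathbb P(\hat\mu\notin U)$ tends to 0 independently of the algorithm. For all large $T$, some realization with $\hat\mu\in U$ therefore has risk at least $r(\mu)-4\eta$. ∎

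## Appendix C. Proofs of Theorems 3.4 and 3.5

**Proof of Theorem 3.4.** If $(a,\psi)$ is certified and $\mu'\in[\mu]$, then
$$r(\mu')\le\mu'(\bar L_a)\le\mu'(\bar\psi)=\mu(\bar\psi).$$
So $\Phi(\mu)\le\mu(\bar\psi)$.

For the reverse inequality, consider arbitrary pairs $(a,\psi)$ and put
$$F(\mu';a,\psi)=\mu'(\bar L_a)-\mu'(\bar\psi)+\mu(\bar\psi).$$
Its infimum over $(a,\psi)$ is $r(\mu')$ when $\mu'\in[\mu]$. Otherwise some $\psi$ has different means under the two laws, and scaling it makes the infimum $-\infty$. The minimax theorem gives
$$\Phi(\mu)=\inf_{a,\psi}\max_{\mu'\in\mathcal M}F(\mu';a,\psi).$$
Given $(a,\psi)$, let $c=\max_{\mu'\in\mathcal M}\mu'(\bar L_a-\bar\psi)$. The pair $(a,\psi+c)$ is certified, and its proxy has mean $\max_{\mu'}F(\mu';a,\psi)$ under $\mu$. Hence $\Phi(\mu)$ is the infimum of $\mu(\bar\psi)$ over all certified pairs.

Finally, the sets $\{(\mu,x):\mu(\bar\psi)<x\}$, indexed by certified pairs, are open in the second-countable space $\mathcal M\times\mathbb R$. Their union is $\{(\mu,x):\Phi(\mu)<x\}$. Countably many of them have the same union, and these give the required sequence. ∎

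**Proof of Theorem 3.5.**

*Parameters.* Let $k_i$ bound the windows of the first $i$ pairs, and let $b_i\ge1$ bound $|\psi_1|,\dots,|\psi_i|$. Consider a block of length $n$ and an index $e\le i$.

Let $\hat L_e$ be the average score of running $a_e$ in the block, with arbitrary play in the first $k_i$ steps. Let $\hat\psi_e$ be $1/n$ times the sum of $\psi_e$ over positions $k_i+1,\dots,n$. Both use only batches of the block.

Choose $n=n_i\ge ik_ib_i$ so large that, on every stream of this length,
$$\mathbb E\hat L_e\le\mathbb E\hat\psi_e+1/i\qquad\text{for all }e\le i. \tag{4}$$
This is possible. Otherwise one index $e$ would violate (4) on arbitrarily long streams. Lemma A.2 would then give $\mu'\in\mathcal M$ with $\mu'(\bar L_{a_e})\ge\mu'(\bar\psi_e)+1/i$, contradicting certification.

Stage $i$ uses blocks of length $n_i$. It runs exponential weights on the losses $\hat\psi_1,\dots,\hat\psi_i$ with learning rate $1/(ib_i^2)$. Put
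$$C_i=n_i\,(ib_i^2\log i+1+b_i),$$
and let stage $i$ consist of finitely many blocks with at least $i(C_1+\dots+C_{i+1})$ steps in total.

*One stage.* Fix a stream and an index $e\le i$. The weights used in a block depend only on earlier blocks, so they are independent of its batches. By (4), the algorithm's expected average score in the block is at most its expected weighted proxy loss plus $1/i$.

Over any number $J$ of complete blocks, the weighted proxy losses sum to at most the sum of $\hat\psi_e$ plus $ib_i^2\log i+J/(2i)$.

The positions omitted from $\hat\psi_e$ contribute at most $k_ib_i\le n_i/i$ per block, in absolute value, to $\sum_t\bar\psi_e(\sigma^t\mathbf P)$. In an unfinished block, the score exceeds this sum by at most $n_i(1+b_i)$. Hence, for every initial segment $I$ of stage $i$,
$$\sum_{t\in I}\mathbb E\,L(P_t,\theta_t)\le\sum_{t\in I}\bar\psi_e(\sigma^t\mathbf P)+\frac{3|I|}{i}+C_i .$$

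*All stages.* The stages before $e$ contribute a constant. The terms $3|I|/i$ sum to $o(T)$, because the stage index tends to infinity. If $T$ lies in stage $i+1$, the constants sum to at most $C_1+\dots+C_{i+1}\le T/i$. So for each fixed $e$, uniformly over streams,
$$\mathrm{Risk}(\mathcal A^\star,\mathbf P)\le\hat\mu_{\mathbf P}(\bar\psi_e)+o(1).$$
By Theorem 3.4, choose $e$ with $\mu(\bar\psi_e)<\Phi(\mu)+\eta/2$. The set $U=\{\nu:\nu(\bar\psi_e)<\Phi(\mu)+\eta/2\}$ is open and contains $[\mu]$, which proves the theorem. ∎

## Appendix D. Proof of Theorem 4.2

*Recovery costs at most $\rho^\star(v)$.* The minimax theorem on $\mathcal M(v)$ gives
$$\rho^\star(v)=\inf_a\max_{\mu\in\mathcal M(v)}\mu(\bar L_a). \tag{5}$$
Run a fixed window rule $a$ on random streams with $\mathbb EV_n\le vn$, and let $n\to\infty$. By Lemma A.2 and continuity of $w$, every limit point of their expected empirical laws lies in $\mathcal M(v)$. Thus $\limsup_n\mathrm{Rec}_n(v)\le\max_{\mu\in\mathcal M(v)}\mu(\bar L_a)$. By (5), $\inf_n\mathrm{Rec}_n(v)\le\rho^\star(v)$.

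*Resetting attains the recovery cost.* Suppose an $n$-step algorithm guarantees the value $x$ in Definition 4.1. Take a stream with $V_T\le vT$ and cut it into blocks of length $n$.

Form a random stream that equals each complete block with probability $n/T$, and is constant with the remaining probability. Its expected variation is at most $(n/T)V_T\le vn$. The algorithm's expected risk on it is therefore at most $x$.

Scores are nonnegative, so the reset algorithm has expected total score at most $xT$ on the complete blocks. Its risk is at most $x+n/T$. This proves the last claim of the theorem, and also $\limsup_T\rho_T(v,0)\le\inf_n\mathrm{Rec}_n(v)$.

*No algorithm does better.* Let $\mu$ attain $\rho^\star(v)$. Mix it with a constant stream, given weight $\eta\in(0,1)$, to obtain $\mu_\eta\in\mathcal M$. Then $\mu_\eta(w)<v$ and $r(\mu_\eta)\ge\rho^\star(v)-\eta$.

Apply Theorem 3.1 to $\mu_\eta$ with $U=\{\nu:\nu(w)<v\}$. For some $\gamma>0$, it gives $\liminf_T\rho_T(v,\gamma)\ge\rho^\star(v)-2\eta$.

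Since $\rho_T(v,\gamma)$ is nonincreasing in $\gamma$, the three parts combine to
$$\rho^\star(v)\le\lim_{\gamma\downarrow0}\liminf_T\rho_T(v,\gamma)\le\liminf_T\rho_T(v,0)\le\limsup_T\rho_T(v,0)\le\inf_n\mathrm{Rec}_n(v)\le\rho^\star(v).$$
All the inequalities are therefore equalities. ∎

## Appendix E. Proofs of the Remaining Results

For $s<s'$, let $L_{s,s'}$ be $(\mathcal E-s)/(s'-s)$ clipped to $[0,1]$. This score satisfies Assumption 2.1, and
$$\mathbf 1\{\mathcal E>s'\}\le L_{s,s'}\le\mathbf 1\{\mathcal E>s\}.$$

**Proof of Corollary 4.3.** If $\rho>\rho^\star_\epsilon(v)$, choose $s<\epsilon$ with $\rho^\star_s(v)<\rho$. The score $L_{s,\epsilon}$ dominates the violation indicator and has $\rho^\star(v)<\rho$. Theorem 4.2 supplies the reset algorithm.

If $\rho<\rho^\star_\epsilon(v)$, choose $s'>\epsilon$ with $\rho^\star_{s'}(v)>\rho$. The score $L_{\epsilon,s'}$ is dominated by the violation indicator and has $\rho^\star(v)>\rho$. By Theorem 4.2, $\liminf_T\rho_T(v,\gamma)>\rho$ for some $\gamma>0$. Take $c=\gamma/\log K$. ∎

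**Proof of Proposition 4.5.** Consider random streams of length $N$ that start and end at $P_{\rm src}$ and satisfy $\mathbb EV_N\le vN$. Let $\underline\rho_N$ be the largest Bayes risk among them, for algorithms without advice. Both $\underline\rho_N$ and $\mathrm{Rec}_N(v)$ are values of bilinear games on rational polytopes, so linear programming computes them.

Concatenate i.i.d. copies of such a stream in both directions and shift by a uniform phase. This gives a law in $\mathcal M(v)$. Earlier copies are independent of the current one, so within each copy a window rule acts as a randomized algorithm without advice. Hence $\underline\rho_N\le\rho^\star(v)$.

Conversely, build the episode of Appendix B from the law $\mu_\eta$ of Appendix D. Its expected variation is at most $n\mu_\eta(w)+O(1)$, which is below $vN$ for large $n$. By (3), $\sup_N\underline\rho_N\ge\rho^\star(v)-3\eta$. Therefore
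$$\sup_N\underline\rho_N=\rho^\star(v)=\inf_N\mathrm{Rec}_N(v).$$
Compute both sequences until the best lower and upper bounds differ by less than the required accuracy. ∎

**Proof of Corollary 4.6.** Use the score $L_{\epsilon,\epsilon'}$.

For part 1, the model that the recovering algorithm plays at time $\tau$ defines a window rule $a$ with $\bar L_a\le\delta$ on constant streams. As $v\downarrow0$, the compact sets $\mathcal M(v)$ decrease to the set of laws supported on constant streams. Hence $\max_{\mu\in\mathcal M(v)}\mu(\bar L_a)<\delta'$ for some $v>0$. By (5) and Theorem 4.2, the family is $(\epsilon',\delta')$-learnable at this drift.

For part 2, an algorithm with $o(T)$ labels has advice rate $\gamma$ for every $\gamma>0$ once $T$ is large. Theorem 4.2 gives $\rho^\star(v)\le\delta$. By (5), some window rule $a$ has $\mu(\bar L_a)\le\delta'$ for all $\mu\in\mathcal M(v)$. This set contains the point mass at every constant stream. If $a$ has window $k$, running it gives $\mathbb P(\mathcal E(P,\theta_t)>\epsilon')\le\delta'$ for all $P\in\mathcal P$ and all $t\ge k+1$. ∎
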